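\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\ent}{ent}

\title{Minimal reformulations and SETH-tight complexity of bilevel programs with resource- or price-controlled quadratic followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
This paper asks how many complementarity constraints a single-level reformulation of a bilevel program needs, and how much of the resulting enumeration can be avoided. We first consider an arbitrary convex quadratic follower with linear constraints and rational data. The leader either controls all right-hand sides, or controls only price directions whose span contains the range of the Hessian. From the Wolfe dual we read off an integer $K$. The graph of the follower's solution map needs exactly $\lceil\log_2K\rceil$ complementarity or integrality constraints in an otherwise convex formulation. Our main result holds for \emph{every} such follower with $K\ge2$: bilevel programs with $M$ copies of it, polyhedral leader constraints and a convex quadratic leader objective can be solved in time $K^M$ up to polynomial factors, and a smaller base is possible if and only if circuit satisfiability admits a base smaller than $2$. Hence $K$ is optimal under the strong exponential time hypothesis (SETH). We then consider general lower-level programs with $p$ inequalities, $\alpha p$ independent linear variables with rational coefficients, and $\rho p$ nonlinear variables, where $0\le\alpha<1$ and $\rho>0$. If the KKT conditions characterize their solutions, we construct in polynomial time a globally equivalent reformulation with $(\kappa(\alpha,\rho)+o(1))p$ complementarity constraints. The function $\kappa$ is explicit and is best possible already for quadratic followers. In the worst case, the $p$ complementarity constraints of the KKT reformulation are asymptotically necessary exactly when $\alpha\le1/3$ and $\alpha+\rho\ge1/2$.

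\medskip\noindent{\bf Keywords.} Bilevel programming, Wolfe duality, Single-level reformulation, Complementarity constraint, Strong exponential time hypothesis.

\medskip\noindent{\bf 2020 Mathematics Subject Classification.} 90C33, 90C46, 90C60, 52B05.

\section{Introduction}

In a bilevel program, a leader makes a decision knowing that a follower will respond by solving an optimization problem of its own. Such models arise in pricing, resource allocation and network design; see \cite{CMS} for a survey. We study the optimistic problem
\[
(\mathrm{BP})\qquad \min\ F(x,y)\quad\text{s.t.}\quad x\in X,\ y\in S(x),
\]
where $X\subseteq\R^n$ and $S(x)\subseteq\R^m$ is the solution set of
\[
(\mathrm{P}_x)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\ h(x,y)=0.
\]
The functions $f,g,h$ are differentiable in $y$, and $g$ has $p$ components.

Most solution methods begin by eliminating the lower level. Two ways of doing so are relevant here:
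\begin{itemize}
\item[$\diamond$] the KKT conditions give a mathematical program with equilibrium constraints (MPEC), which has $p$ complementarity constraints;
\item[$\diamond$] Wolfe duality gives the reformulation (WDP) of Li, Lin, Zhang and Zhu \cite{LLZZ}, and its relaxation WDP$(t)$.
\end{itemize}
One motivation in \cite{LLZZ} was the combinatorial structure of the MPEC, whose feasible region consists of up to $2^p$ pieces. The authors asked which reformulation is better, and compared the two through constraint qualifications and experiments. Behind that comparison is a question that does not refer to any particular reformulation. How much of this combinatorial structure belongs to the bilevel program itself, and how much can be removed? We answer it in two settings. In both, the answer is a count of faces of a polyhedron cut out by the constraints of the Wolfe dual.

The first setting is that of a given follower. Let $\cQ$ be any convex quadratic program with linear constraints and rational data. Suppose that the leader either controls all right-hand sides, or controls only price directions whose span contains the range of the Hessian. No nondegeneracy or strict convexity is assumed. We define an integer $K=K(\cQ)$ and prove the following.
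\begin{itemize}
\item An otherwise convex formulation of $y\in S(x)$, of any size, needs exactly $\lceil\log_2K\rceil$ complementarity or integrality constraints (Theorem~\ref{thm:count}).
\item Let $K\ge2$. Bilevel programs with $M$ copies of $\cQ$, polyhedral $X$ and convex quadratic $F$ can be solved in time $K^M$ up to polynomial factors. The base $K$ can be lowered if and only if the base $2$ can be lowered for circuit satisfiability (Theorem~\ref{thm:main}).
\item Under SETH, every smaller base is also excluded for WDP$(t)$ with a suitable tolerance $t>0$ that does not depend on $M$ (Theorem~\ref{thm:relax}).
\end{itemize}
The second statement is our main result. A hardness proof normally designs a convenient follower, whereas here the follower is given. The difficulty is that a leader with convex constraints can mix points from different pieces, and such mixtures may be feasible. We choose the points so that, in every feasible mixture, the first piece in a fixed order has very small weight. Prescribing how often each piece is used among the $M$ followers then forces all weights to be integral.

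The second setting is the worst case for given dimensions. Suppose that $(\mathrm P_x)$ has $\alpha p$ independent linear variables with rational coefficients and $\rho p$ further variables, which may enter arbitrarily. If the KKT conditions characterize $S(x)$, we construct in polynomial time a globally equivalent reformulation with $(\kappa(\alpha,\rho)+o(1))p$ complementarity constraints (Theorem~\ref{thm:compress}). For convex quadratic data and rational $\alpha\in[0,1)$, $\rho>0$, the explicit constant $\kappa(\alpha,\rho)$ cannot be improved, and under SETH it is also the optimal exponent of the running time (Theorem~\ref{thm:worst}). Moreover,
\[
\kappa(\alpha,\rho)=1\iff \alpha\le\tfrac13\ \text{ and }\ \alpha+\rho\ge\tfrac12 .
\]
In this region the MPEC is asymptotically optimal. Outside it, a constant fraction of its complementarity constraints can be saved.

Section 2 reviews earlier work and collects some tools. Section 3 defines $K$, and Section 4 proves the complexity results for a given follower. Section 5 constructs the new reformulation, Section 6 compares it with the MPEC, and Section 7 concludes.

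We write $[p]=\{1,\dots,p\}$, $\log=\log_2$ and $\supp u=\{i:u_i\ne0\}$. The active set is $\cA(x,y)=\{i:g_i(x,y)=0\}$, the optimal value of $(\mathrm P_x)$ is $V(x)$, and
\[
G:=\{(x,y)\in\R^{n+m}:y\in S(x)\}.
\]
The symbol $O^*$ hides factors polynomial in the encoding length of the input. Standard facts on linear programming are used as in \cite{Schrijver}.

\section{Preliminaries}

\subsection{Existing reformulations and complexity results}

Let $L(x,y,u,v)=f(x,y)+u^Tg(x,y)+v^Th(x,y)$. The KKT reformulation of (BP) is
\[
(\mathrm{MPEC})\qquad
\begin{array}{rl}
\min&F(x,y)\\
\text{s.t.}&x\in X,\ \ h(x,y)=0,\ \ \nabla_yL(x,y,u,v)=0,\\
&0\le u\ \bot\ -g(x,y)\ge0 .
\end{array}
\]
If all constraints other than $x\in X$ hold, we call $(u,v)$ a \emph{multiplier} at $(x,y)$. With bounds on $u$ and $g$, one obtains the formulation with $p$ binary variables of Fortuny-Amat and McCarl \cite{FM}; see also \cite{Buchheim}. For $t\ge0$, Li et al.\ \cite{LLZZ} consider
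\[
\mathrm{WDP}(t)\qquad
\begin{array}{rl}
\min&F(x,y)\\
\text{s.t.}&x\in X,\ \ g(x,y)\le0,\ \ h(x,y)=0,\\
&f(x,y)-L(x,z,u,v)\le t,\ \ \nabla_zL(x,z,u,v)=0,\ \ u\ge0 ,
\end{array}
\]
and (WDP) is the case $t=0$. For a convex lower level, weak duality shows that feasible points of WDP$(t)$ satisfy $f(x,y)\le V(x)+t$. A Mond--Weir variant appears in \cite{LLZ}. Dempe and Mehlitz \cite{DM} showed that these reformulations meet difficulties with local minimizers and constraint qualifications similar to those of the MPEC.

Linear bilevel programming is strongly NP-hard \cite{HJS}. It is polynomially solvable for a fixed number of follower variables \cite{Deng} or follower constraints \cite{KP}. The closest complexity results are those of Buchheim and Duer \cite{BD}, who solve the linear case in time $O^*(2^p)$ and prove W[P]-completeness with respect to the number of follower variables. The decomposition of a quadratic solution map by active sets is classical in multiparametric programming \cite{BMDP}. Our concern is whether enumerating this decomposition is optimal.

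\subsection{Switches and circuits}

\begin{definition}
A set has a \emph{convex representation with $N$ switches} if it is a coordinate projection of the set of points $w$ that lie in some finite-dimensional convex set and satisfy $N$ further conditions. Each condition has the form $a(w)\in\mathbb Z$ or $0\le a(w)\ \bot\ a'(w)\ge0$, with real affine functions $a,a'$.
\end{definition}

For integrality conditions, the next statement is the midpoint lemma of Lubin, Zadik and Vielma \cite{LZV}.

\begin{lemma}\label{lem:mid}
Suppose that a set contains $K$ points, no two of which have their midpoint in the set. Then every convex representation of it has at least $\log K$ switches.
\end{lemma}

\begin{proof}
Lift each of the $K$ points. For each switch record one bit: the parity of $a(w)$ for an integrality condition, and whether $a(w)=0$ for a complementarity condition. If two lifts have the same $N$ bits, their midpoint satisfies all conditions. Hence $K\le2^N$.
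\end{proof}

Let $\Gamma$ be a Boolean circuit with AND, NOT and constant gates. Introduce a scalar $\tau$ and a variable $0\le w_e\le\tau$ for each input and each gate $e$. Impose
\[
\begin{array}{ll}
w_e=\tau-w_{e'}&\text{if }e=\neg e',\\
w_e\le w_{e'},\quad w_e\le w_{e''},\quad w_e\ge w_{e'}+w_{e''}-\tau&\text{if }e=e'\wedge e'',
\end{array}
\]
and $w_e=0$ or $w_e=\tau$ for a constant gate. Denote this linear system by $\mathcal L_\Gamma(w,\tau)$. If the inputs are $w^{\rm in}=\tau z$ with $z$ binary, induction shows that its unique solution gives each gate $\tau$ times its truth value. This is a homogeneous version of a standard encoding \cite{Valiant,BD}. Recall also that a polynomial-time algorithm can be converted, in polynomial time, into a circuit for inputs of a given length.

Suppose that $\Gamma$ has $N$ inputs and $p$ outputs, and read its output as a set $\Gamma(z)\subseteq[p]$. Consider
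\[
\mathrm{MPEC}(\Gamma)\qquad
\begin{array}{rl}
\min&F(x,y)\\
\text{s.t.}&x\in X,\ \ h(x,y)=0,\ \ \nabla_yL(x,y,u,v)=0,\ \ \mathcal L_\Gamma(w,\tau),\\
&0\le u_i\le w_i^{\rm out},\ \ 0\le-g_i(x,y)\le\tau-w_i^{\rm out}\quad(i\in[p]),\\
&0\le w_j^{\rm in}\ \bot\ \tau-w_j^{\rm in}\ge0\quad(j\in[N]).
\end{array}
\]
This problem has $N$ complementarity constraints. Since $\tau$ is a variable, no big-$M$ constant is needed.

\begin{lemma}\label{lem:circuit}
A point $(x,y)$ with $x\in X$ extends to a feasible point of $\mathrm{MPEC}(\Gamma)$ if and only if there are a multiplier $(u,v)$ at $(x,y)$ and $z\in\{0,1\}^N$ with $\supp u\subseteq\Gamma(z)\subseteq\cA(x,y)$.
\end{lemma}

\begin{proof}
At a feasible point, $w^{\rm in}=\tau z$ for some binary $z$. Hence $w^{\rm out}$ is $\tau$ times the indicator vector of $\Gamma(z)$. So $u_i=0$ outside $\Gamma(z)$ and $g_i=0$ on $\Gamma(z)$. Conversely, choose $\tau$ larger than all $u_i$ and $-g_i(x,y)$, and evaluate the circuit at $z$.
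\end{proof}

SETH \cite{IP} asserts that for every $\eta>0$ there is $k$ such that $k$-SAT with $\nu$ variables cannot be decided in time $O^*(2^{(1-\eta)\nu})$. It implies that the following statement is false.
\begin{quote}
(CS)\quad For some $\eta>0$, satisfiability of Boolean circuits with $\nu$ inputs can be decided in time $O^*(2^{(1-\eta)\nu})$.
\end{quote}
Finally, rational convex quadratic programs can be solved exactly in polynomial time \cite{KTK}.

\section{Essential sets of a quadratic follower}\label{sec:ess}

A \emph{follower} $\cQ$ is a parametric program
\begin{equation}\label{eq:Q}
\min_y\ \tfrac12y^TQy+(d+C\pi)^Ty\quad\text{s.t.}\quad By\le b+\xi
\end{equation}
with rational data, $Q$ symmetric positive semidefinite and $B\in\mathbb Q^{p\times m}$. It must be of one of two types.
\begin{itemize}
\item[(R)] \emph{Resource control.} The parameter is $x=(\xi,\pi)$ with $\xi\in\R^p$. The matrix $C$ is arbitrary and may be zero.
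\item[(P)] \emph{Price control.} The parameter is $x=\pi$, we fix $\xi=0$, and $\range Q\subseteq\range C$.
\end{itemize}
Let $B_i^T$ be the $i$th row of $B$, and put
\[
\gamma(x,y):=-(Qy+d+C\pi),\qquad E:=-d+\range[\,Q\ \ C\,],\qquad \cN_I:=\operatorname{cone}\{B_i:i\in I\},
\]
with $\cN_\emptyset=\{0\}$. Call $(x,y)$ \emph{admissible} if $By\le b+\xi$. An admissible point belongs to $G$ if and only if $\gamma(x,y)\in\cN_{\cA(x,y)}$. The vectors $u$ that occur in a feasible point of the Wolfe dual of \eqref{eq:Q}, for some $x$, form the polyhedron
\[
\Lambda:=\{u\ge0:B^Tu\in E\}.
\]

A set $J\subseteq[p]$ is \emph{attainable} if it is the active set of an admissible point. Under (R), every set is attainable. We use two simple facts.
\begin{itemize}
\item[(F1)] A convex combination of admissible points with positive weights is admissible, and its active set is the intersection of their active sets.
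\item[(F2)] For attainable $J$ and $c\in E$, there is an admissible point $q(J,c)$ with active set $J$ and $\gamma(q(J,c))=c$. It can be chosen as a rational affine function of $c$.
\end{itemize}
To see (F2) under (R), solve $\gamma=c$ for $(y,\pi)$ and then choose $\xi$ to make the slacks $0$ on $J$ and $1$ elsewhere. Under (P), fix a rational feasible $y$ with active set $J$ and solve for $\pi$.

\begin{definition}
A set $I\subseteq[p]$ is \emph{essential} if it is attainable, it is the support of a point of $\Lambda$, and, in case (R), the vectors $B_i$, $i\in I$, are linearly independent. We write $\cI$ for the family of essential sets and put $K=K(\cQ):=|\cI|$.
\end{definition}

Supports of points of $\Lambda$ correspond to its nonempty faces, so $K$ counts certain faces of $\Lambda$. For attainable $J$ and essential $I$, let
\[
P_J:=E\cap\cN_J,\qquad P_I^\circ:=\{B^Tu:u\in\Lambda,\ \supp u=I\}.
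\]
The set $P_I^\circ\subseteq P_I$ is convex and contains a rational point.

\begin{lemma}\label{lem:ess}
{\rm(i)} An admissible point $(x,y)$ belongs to $G$ if and only if $\gamma(x,y)\in\cN_I$ for some essential $I\subseteq\cA(x,y)$.

{\rm(ii)} Let $I$ be essential and let $J\subseteq I$ be attainable. There is $\delta\in\R^m$ such that $\delta^Tc=0$ for all $c\in\cN_J$, and $\delta^Tc>0$ whenever $c\in P_H^\circ$ for an essential $H\subseteq I$ with $H\not\subseteq J$.
\end{lemma}

\begin{proof}
(i) Sufficiency is clear. Let $(x,y)\in G$ and $\gamma=\gamma(x,y)$. Under (R), Carath\'eodory's theorem writes $\gamma$ as a positive combination of linearly independent vectors $B_i$ with $i\in\cA(x,y)$. Their index set is essential.

Under (P), the point $y$ solves the linear program $\max\{\gamma^Ty':By'\le b\}$. Let $I$ consist of the constraints that are active on its whole optimal face. Then $I$ is attainable and $I\subseteq\cA(x,y)$. By strict complementarity for linear programs, there is $u\ge0$ with $B^Tu=\gamma$ and $\supp u=I$. So $I$ is essential.

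(ii) It suffices to find $\delta$ with $B_i^T\delta=0$ for $i\in J$ and $B_i^T\delta>0$ for $i\in I\setminus J$. Under (R), such a vector exists by linear independence. Under (P), take $\delta=y_I-y_J$, where $y_I$ and $y_J$ are feasible points with active sets $I$ and $J$.
\end{proof}

\begin{theorem}\label{thm:count}
Let $\cQ$ be a follower of type {\rm(R)} or {\rm(P)} with $G\ne\emptyset$. Then $G$ is a union of $K$ polyhedra and is not a union of fewer convex sets. The least number of switches in a convex representation of $G$ is $\lceil\log K\rceil$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ess}(i), $G$ is the union of the polyhedra
\begin{equation}\label{eq:pieces}
G_I:=\{(x,y)\text{ admissible}:I\subseteq\cA(x,y),\ \gamma(x,y)\in\cN_I\},\qquad I\in\cI .
\end{equation}
As in logarithmic formulations of disjunctions \cite{VN}, take a circuit $\Gamma$ with $\lceil\log K\rceil$ inputs whose range is $\cI$. By Lemma~\ref{lem:circuit}, the constraints of MPEC$(\Gamma)$ with $X=\R^n$ represent $G$. Apart from the switches, they are linear.

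For the lower bounds, we claim that there are points $c_I\in P_I^\circ$ with
\begin{equation}\label{eq:generic}
\tfrac12(c_I+c_{I'})\notin\cN_{I\cap I'}\qquad\text{for all distinct }I,I'\in\cI .
\end{equation}
Fix a pair, named so that $J:=I\cap I'\ne I$. If $P_J=\emptyset$, its condition holds automatically, because the midpoint lies in $E$. Otherwise take $\delta$ from Lemma~\ref{lem:ess}(ii) for $(I,J)$. It suffices that $\delta^T(c_I+c_{I'})\ne0$. This affine function is not constant on the convex set $\prod_{H\in\cI}P_H^\circ$. Indeed, moving $c_I$ halfway to a point of $P_J$ keeps it in $P_I^\circ$ and halves the positive number $\delta^Tc_I$. The zero sets of finitely many such functions cannot cover the convex set, which proves the claim.

The $K$ points $q(I,c_I)$ lie in $G$. By (F1) and \eqref{eq:generic}, no midpoint of two of them does. So no convex subset of $G$ contains two of them, and Lemma~\ref{lem:mid} applies.
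\end{proof}

\begin{example}
(i) Let the follower project $\pi$ onto a polyhedron $Y$. This is type (P) with $\Lambda=\R^p_+$, and $K$ is the number of nonempty faces of $Y$. Thus $K=3$ for an interval and $K=2^k-1$ for a simplex with $k$ vertices.

(ii) Under (R) with $Q$ positive definite, $K$ is the number of sets $I\subseteq[p]$ that index linearly independent rows of $B$.

(iii) Under (R) with $Q=0$ and $C=0$, $K$ is the number of vertices of $\Lambda$.
\end{example}

The direct sum of $M$ copies of $\cQ$ is a follower of the same type. Its graph is $G^M$, and it has $K^M$ essential sets. It therefore needs exactly $\lceil M\log K\rceil$ switches.

\section{Exact complexity for every follower}

Fix a follower $\cQ$ with $K\ge2$. An instance of BP$(\cQ)$ consists of an integer $M$, a rational polyhedron $X$ in variables $x=(x^0,x^1,\dots,x^M)$, and a rational convex quadratic function $F(x,y^1,\dots,y^M)$. The lower level is the direct sum of $M$ copies of $\cQ$, so it requires $(x^j,y^j)\in G$ for all $j\in[M]$. The vector $x^0$ does not enter the lower level. The question is whether there is a feasible point with $F\le0$.

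Theorem~\ref{thm:count} says nothing about running time, since an algorithm need not describe $G^M$. For a reduction, one would like $K$ points of $G$ such that no proper convex combination of them lies in $G$. Such points need not exist.

\begin{example}\label{ex:clip}
Let the follower project $\pi\in\R$ onto $[0,1]$, so that $K=3$. Three points of $G$, no two in a common piece, must include points $(\pi_1,0)$ with $\pi_1<0$ and $(\pi_2,1)$ with $\pi_2>1$. The segment between these two always crosses the middle piece $\{y=\pi\}$.
\end{example}

\subsection{A rigidity property}

We allow feasible mixtures, but control one of their weights.

\begin{lemma}\label{lem:key}
There are a linear order on $\cI$, an integer $c_0\ge1$, and points $q_I(\varepsilon)$, $I\in\cI$, whose coordinates are rational polynomials in $\varepsilon$, such that the following holds for $0<\varepsilon\le1/2$. Each $q_I(\varepsilon)$ lies in $G$. If $\lambda$ is a probability vector on $\cI$ with at least two positive entries and
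\[
\sum_{I\in\cI}\lambda_Iq_I(\varepsilon)\in G,
\]
then the first $I$ with $\lambda_I>0$ satisfies $\lambda_I\le c_0\varepsilon$.
\end{lemma}

\begin{proof}
Write $\cI=\{H_1,\dots,H_K\}$ and fix rational points $c_k\in P^\circ_{H_k}$. For attainable $J$ with $P_J\ne\emptyset$, let $a_J$ be the unique point of least Euclidean norm in $P_J$. It is rational. Define
\[
\gamma_I:=a_I+\sum_{k:\,H_k\subseteq I}\varepsilon^k(c_k-a_I),\qquad q_I(\varepsilon):=q(I,\gamma_I).
\]
Since $\varepsilon\le1/2$, the vector $\gamma_I$ is a convex combination of points of $P_I$. Hence $q_I(\varepsilon)\in G$.

Order $\cI$ by increasing $\|a_I\|$. To break a tie between $I$ and $I'$, take the least $k$ such that exactly one of them contains $H_k$, and put that one first. Such a $k$ exists, because $I$ and $I'$ are themselves among the $H_k$. This is a lexicographic order, so it is linear.

Let $\lambda$ be as in the statement. Let $\Sigma$ be its support, let $I_1$ be the first member of $\Sigma$, and put $J=\bigcap_{I\in\Sigma}I$. By (F1), the mixture has active set $J$. Therefore
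\[
\bar\gamma:=\sum_{I\in\Sigma}\lambda_I\gamma_I\in P_J .
\]
For $I\in\Sigma$ we have $P_J\subseteq P_I$. So $\|a_I\|\le\|a_J\|$, with equality only if $a_I=a_J$. The constants implied below depend only on $\cQ$ and $\Sigma$.

\emph{Case 1: $\|a_{I_1}\|<\|a_J\|$.} Then
\[
\|a_J\|\le\|\bar\gamma\|\le\sum_{I\in\Sigma}\lambda_I\|a_I\|+O(\varepsilon)
\le\|a_J\|-\lambda_{I_1}\big(\|a_J\|-\|a_{I_1}\|\big)+O(\varepsilon).
\]
Hence $\lambda_{I_1}=O(\varepsilon)$.

\emph{Case 2: $\|a_{I_1}\|=\|a_J\|$.} As $I_1$ minimizes $\|a_I\|$ over $\Sigma$, we have $a_I=a_J$ for all $I\in\Sigma$. Let $k$ be the least index such that $H_k$ is contained in some but not all members of $\Sigma$. Then $H_k\not\subseteq J$, and the tie rule gives $H_k\subseteq I_1$.

Take $\delta$ from Lemma~\ref{lem:ess}(ii) for $(I_1,J)$. We have $\delta^T\bar\gamma=\delta^Ta_J=0$ and $\delta^Tc_k>0$. For $i<k$, the set $H_i$ is contained either in no member of $\Sigma$ or in $J$, and in the latter case $\delta^Tc_i=0$. Thus
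\[
0=\delta^T\bar\gamma=\sum_{i=k}^K\varepsilon^i\Big(\sum_{I\supseteq H_i}\lambda_I\Big)\delta^Tc_i
\ \ge\ \varepsilon^k\lambda_{I_1}\delta^Tc_k-O(\varepsilon^{k+1}).
\]
Again $\lambda_{I_1}=O(\varepsilon)$. There are finitely many sets $\Sigma$, so one constant $c_0$ serves for all of them.
\end{proof}

For a multiple $M$ of $K$, consider the transportation polytope
\[
T_M:=\Big\{\lambda\in\R_+^{[M]\times\cI}:\ \sum_{I\in\cI}\lambda_{jI}=1\ \ (j\in[M]),\quad\sum_{j=1}^M\lambda_{jI}=M/K\ \ (I\in\cI)\Big\}.
\]
Put $\varepsilon_M=1/(2c_0M)$ and define the linear maps
\[
\big(x^j(\lambda),y^j(\lambda)\big):=\sum_{I\in\cI}\lambda_{jI}\,q_I(\varepsilon_M),\qquad j\in[M].
\]

\begin{lemma}\label{lem:rigid}
A matrix $\lambda\in T_M$ satisfies $(x^j(\lambda),y^j(\lambda))\in G$ for all $j\in[M]$ if and only if it is a $0$--$1$ matrix.
\end{lemma}

\begin{proof}
Sufficiency follows from $q_I(\varepsilon_M)\in G$. For necessity, call a row \emph{mixed} if it has at least two positive entries, and suppose that there is a mixed row. Let $I$ be the first essential set that has positive weight in some mixed row. By Lemma~\ref{lem:key}, $\lambda_{jI}\le1/(2M)$ in every mixed row $j$. So the mixed rows contribute an amount in $(0,1/2]$ to the sum of column $I$. The other rows contribute an integer. This contradicts the fact that the column sum $M/K$ is an integer.
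\end{proof}

The number of $0$--$1$ matrices in $T_M$ is
\begin{equation}\label{eq:W}
W_M=\frac{M!}{((M/K)!)^K}\ \ge\ \frac{K^M}{(M+1)^K},
\end{equation}
because $W_M$ is the largest of at most $(M+1)^K$ multinomial coefficients that sum to $K^M$. Thus fixing the column sums costs only a polynomial factor.

\subsection{Enumeration of essential sets is optimal}

\begin{theorem}\label{thm:main}
Let $\cQ$ be any follower of type {\rm(R)} or {\rm(P)} with $K\ge2$. Then $\mathrm{BP}(\cQ)$ can be solved in time $O^*(K^M)$. It can be solved in time $O^*(K^{(1-\eta)M})$ for some $\eta>0$ if and only if {\rm(CS)} holds. In particular, the base $K$ is optimal under SETH.
\end{theorem}

\begin{proof}
For each $(I_1,\dots,I_M)\in\cI^M$, minimize $F$ subject to $x\in X$ and $(x^j,y^j)\in G_{I_j}$ for all $j$. By \eqref{eq:pieces}, these $K^M$ convex quadratic programs solve the problem.

Suppose that (CS) holds. Encode $(I_1,\dots,I_M)$ by $\lceil M\log K\rceil$ bits. Whether the corresponding quadratic program has a feasible point with $F\le0$ can be tested in polynomial time. Convert this test into a circuit and apply (CS). This gives the time $O^*(K^{(1-\eta)M})$.

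Conversely, suppose that BP$(\cQ)$ can be solved in that time, and let $\Gamma$ be a circuit with $\nu\ge1$ inputs and one output. Let $M$ be the least multiple of $K$ with $W_M\ge2^\nu$. Applying \eqref{eq:W} to $M-K$ gives $K^M\le K^K(M+1)^K2^\nu$. Hence $M=O(\nu)$ and $K^M=O^*(2^\nu)$.

The $0$--$1$ matrices in $T_M$ are the words of length $M$ in which each of $K$ letters occurs $M/K$ times. The lexicographic rank of such a word, a number in $\{0,\dots,W_M-1\}$, is a sum of at most $KM$ multinomial coefficients and is computable in polynomial time \cite{Cover}. Let $\Gamma'$ be a circuit that takes such a matrix, computes its rank, and applies $\Gamma$ to the $\nu$ lowest bits. Since $W_M\ge2^\nu$, it accepts some $0$--$1$ matrix in $T_M$ if and only if $\Gamma$ is satisfiable.

Put $x^0=(\lambda,w)$, and define $X$ and $F$ by
\begin{gather*}
\lambda\in T_M,\quad x^j=x^j(\lambda)\ \ (j\in[M]),\quad \mathcal L_{\Gamma'}(w,1),\quad w^{\rm in}=\lambda,\quad w^{\rm out}=1,\\
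F=\sum_{j=1}^M\|y^j-y^j(\lambda)\|^2 .
\end{gather*}
This instance is constructed in polynomial time. At a feasible point with $F\le0$, we have $(x^j(\lambda),y^j(\lambda))\in G$ for all $j$. By Lemma~\ref{lem:rigid}, $\lambda$ is a $0$--$1$ matrix, and the remaining constraints say that $\Gamma'$ accepts it. Conversely, every accepted $0$--$1$ matrix in $T_M$ gives a feasible point with $F=0$. So satisfiability of $\Gamma$ is decided in time $O^*(K^{(1-\eta)M})=O^*(2^{(1-\eta)\nu})$.
\end{proof}

\begin{remark}\label{rem:solvable}
The instances above satisfy $S(x)\ne\emptyset$ on $X$, as assumed in \cite{LLZZ}. Indeed, a convex combination of KKT points of \eqref{eq:Q} is feasible for both \eqref{eq:Q} and its Wolfe dual, and a feasible quadratic program that is bounded below has a solution.
\end{remark}

\begin{remark}
One may replace $F$ by $0$ if the linear coupling constraints $y^j=y^j(\lambda)$ are allowed. With linear $F$ and no coupling constraints, the base can be smaller than $K$. In Example~\ref{ex:clip}, both $y=\min\{1,\max\{0,\pi\}\}$ and $-y=\min\{0,\max\{-1,-\pi\}\}$ are minima of two convex piecewise linear functions, so $2^M$ linear programs then suffice.
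\end{remark}

\subsection{The relaxation WDP$(t)$}

The lower bound persists when the duality gap is relaxed by a constant.

\begin{theorem}\label{thm:relax}
Assume SETH. Let $\cQ$ be as in Theorem~\ref{thm:main} and let $0<\eta<1$. There are $t>0$ and a finite set of rationals, both independent of $M$, with the following property. Among instances of $\mathrm{BP}(\cQ)$ with coefficients in this set, no algorithm running in time $O^*(K^{(1-\eta)M})$ distinguishes between the cases
\begin{itemize}
\item[\rm(a)] {\rm(BP)} has a feasible point with $F=0$;
\item[\rm(b)] every feasible point of $\mathrm{WDP}(t)$ has $F>t$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:W}, there is a multiple $M_0$ of $K$ with $\nu_0:=\lfloor\log W_{M_0}\rfloor\ge(1-\eta/2)M_0\log K$. Choose $2^{\nu_0}$ distinct $0$--$1$ matrices in $T_{M_0}$. They define points $q^z\in G^{M_0}$ indexed by $z\in\{0,1\}^{\nu_0}$. For a probability vector $\theta$, put $(x(\theta),y(\theta))=\sum_z\theta_zq^z$. By Lemma~\ref{lem:rigid}, this point lies in $G^{M_0}$ only if $\theta$ is a unit vector.

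By SETH, fix $k\ge3$ such that $k$-SAT cannot be decided in time $O^*(2^{\nu(1-\eta)/(1-\eta/2)})$. Let $\Theta$ be the compact set of probability vectors with $\max_z\theta_z\le1-1/k$. Let $f$ and $V$ refer to a group of $M_0$ followers; $V(x(\theta))$ is finite by Remark~\ref{rem:solvable}. We claim that, for some $t>0$, no $\theta\in\Theta$ admits a lower-level feasible $y$ with
\begin{equation}\label{eq:near}
\|y-y(\theta)\|^2\le t,\qquad f(x(\theta),y)\le V(x(\theta))+t .
\end{equation}
By Hoffman's error bound, $V$ is upper semicontinuous on the set of parameters for which the lower level is feasible. If the claim failed, letting $t\downarrow0$ along a subsequence would therefore give $\theta\in\Theta$ with $(x(\theta),y(\theta))\in G^{M_0}$. This is impossible.

Given a $k$-CNF formula with $\nu$ variables, split the variables into $\lceil\nu/\nu_0\rceil$ groups of size $\nu_0$, adding dummy variables if necessary. Each group receives $M_0$ followers, a probability vector $\theta$ chosen by the leader, the parameter $x(\theta)$, and the fractional truth values $\sum_z\theta_zz$. Require the values of the literals in each clause to sum to at least $1$. Let $F$ be the sum of $\|y-y(\theta)\|^2$ over the groups. Only finitely many coefficients occur.

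A satisfying assignment gives case (a). Suppose that the formula is unsatisfiable. Then at every point of $X$ some group has $\theta\in\Theta$. Otherwise, round each group to its heaviest $z$. Every false literal then has value less than $1/k$, so every clause contains a true literal, a contradiction. At a feasible point of WDP$(t)$, the nonnegative optimality gaps of the groups sum to at most $t$. Since \eqref{eq:near} fails for a group with $\theta\in\Theta$, we get $F>t$. This is case (b).

Finally, $M=M_0\lceil\nu/\nu_0\rceil$ gives $K^{(1-\eta)M}=O(2^{\nu(1-\eta)/(1-\eta/2)})$. An algorithm as in the statement would contradict the choice of $k$.
\end{proof}

\section{New reformulation for general bilevel programs}

We return to the general program $(\mathrm P_x)$ and look for a circuit $\Gamma$ of polynomial size with few inputs. Write $y=(y',y'')$ with $y'\in\R^r$, and suppose that
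\begin{equation}\label{eq:split}
f=f_0(x,y')+\bar d^{\,T}y'',\qquad g=g_0(x,y')+\bar By'',\qquad h=h_0(x,y')+\bar Dy'',
\end{equation}
where $\bar d,\bar B,\bar D$ are rational. Every lower-level program has this form with $r=m$. We call $r$ the number of \emph{nonlinear variables}, and
\[
\ell:=\rank\begin{pmatrix}\bar B\\ \bar D\end{pmatrix}-\rank\bar D
\]
the number of \emph{independent linear variables}. The constraints of the Wolfe dual that belong to $y''$ do not involve $x$ or $z$. In this section, $\Lambda$ is the polyhedron that they define:
\[
\Lambda:=\{u\ge0:\bar d+\bar B^Tu+\bar D^Tv=0\text{ for some }v\}.
\]
If $\Lambda=\emptyset$, there are no multipliers and any circuit will do. Otherwise, eliminating $v$ gives $\Lambda=\{u\ge0:Au=a\}$, where $A\in\mathbb Z^{\ell\times p}$ has rank $\ell$, $a\in\mathbb Z^\ell$, and $\ker A=\{u:\bar B^Tu\in\range\bar D^T\}$. We write $A_I$ for the columns indexed by $I$. Define
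\[
\Phi(p,\ell,r):=\max\left\{\binom{\ell+\min\{k,\,p-\ell-k\}}{\ell}\binom kj:\ 0\le k\le p-\ell,\ \ 0\le j\le\min\{k,r\}\right\},
\]
and put $\omega_p:=p\log\log p/\log p$ for $p\ge4$. Note that $\omega_p=o(p)$.

\begin{theorem}\label{thm:compress}
Suppose that \eqref{eq:split} holds and $p\ge4$. In time polynomial in $p$ and the encoding length of $(\bar d,\bar B,\bar D,r)$, one can construct a circuit $\Gamma$ with
\[
N\le\log\Phi(p,\ell,r)+O(\omega_p)
\]
inputs such that the feasible regions of $\mathrm{MPEC}(\Gamma)$ and {\rm(MPEC)} have the same projection onto $(x,y)$. If the KKT conditions characterize $S(x)$ for every $x\in X$, then the global solutions of {\rm(BP)} are exactly the projections of those of $\mathrm{MPEC}(\Gamma)$.
\end{theorem}

The proof encodes the faces of $\Lambda$ of dimension at most $r$. It uses the sampling argument of Clarkson and Shor \cite{CS,Clarkson}, derandomized on small blocks in the manner of \cite{NSS}. In the next two lemmas, the decoders read their strings from left to right and ignore trailing bits.

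\begin{lemma}\label{lem:sep}
There is a decoder, running in time polynomial in $p$, with the following property. For all disjoint $U,U'\subseteq[p]$, some binary string of length at most $\log\binom{|U|+|U'|}{|U|}+O(\omega_p)$ decodes to a set $R$ with $U\subseteq R\subseteq[p]\setminus U'$.
\end{lemma}

\begin{proof}
Cut $[p]$ into $\lceil p/\sigma\rceil$ blocks of size at most $\sigma=\lceil\log p\rceil$. Fix a block and integers $i,j$, and consider the at most $3^\sigma$ pairs of disjoint subsets of the block with sizes $i$ and $j$. Say that a set \emph{separates} a pair if it contains the first subset and avoids the second. The case $i=j=0$ is trivial. Otherwise, include each element independently with probability $i/(i+j)$. Since $i$ is a mode of the binomial distribution with $i+j$ such trials, a given pair is separated with probability at least $1/\big((\sigma+1)\binom{i+j}i\big)$.

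Hence some set separates at least this fraction of any collection of pairs. Repeatedly choosing a best set yields a list of $O(\sigma^2\binom{i+j}i)$ sets that separates all pairs. Exhaustive search finds the list in time $2^{O(\sigma)}$.

For each block, the string records the sizes $i,j$ of its intersections with $U,U'$, and a position in the corresponding list. This takes $\log\binom{i+j}i+O(\log\sigma)$ bits. The decoder returns the union of the selected sets. The product of the binomial coefficients over all blocks is at most $\binom{|U|+|U'|}{|U|}$.
\end{proof}

\begin{lemma}\label{lem:faces}
Given $(A,a)$, there is a polynomial-time decoder with the following property. If $I$ is the support of a point of $\Lambda$ and $|I|-\rank A_I\le r$, then some string of length at most $\log\Phi(p,\ell,r)+O(\omega_p)$ decodes to $I$.
\end{lemma}

\begin{proof}
(i) \emph{Perturbation.} Let $c(\varepsilon)=(\varepsilon,\varepsilon^2,\dots,\varepsilon^p)^T$ and $\Lambda_\varepsilon=\{u\ge0:Au=a+Ac(\varepsilon)\}$. Use $c(\varepsilon)$ also as a cost vector. Let $\beta$ be a basis of $A$. Multiply by $\det A_\beta$ the value of a basic variable $u_i$, or the reduced cost of a nonbasic variable $u_i$. By Cramer's rule, the result is a polynomial in $\varepsilon$ whose nonzero coefficients are minors of $(A,a)$, up to sign. Its coefficient of $\varepsilon^i$ is $\det A_\beta\ne0$.

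Let the integer $\Delta\ge1$ be a Hadamard bound for these minors, and put $\varepsilon_0=1/(3\Delta)$. On $(0,\varepsilon_0]$ the lowest nonzero term of each polynomial dominates the others. Hence the feasible bases of $\Lambda_\varepsilon$ are the same for all $\varepsilon\in(0,\varepsilon_0]$, all are nondegenerate, and no reduced cost vanishes.

(ii) \emph{Enlarging the support.} Let $u\in\Lambda$ have support $I$. Apply Carath\'eodory's theorem in the quotient $\R^\ell/\range A_I$. It gives
\[
Ac(\varepsilon)=A_Tw_T+A_Iw_I,\qquad w_T\ge0,
\]
where $T\cap I=\emptyset$ and the columns of $A_T$ are linearly independent modulo $\range A_I$. Choose $w_I$ of least norm and set the other entries of $w$ to zero. There are finitely many possible sets $T$, so $w=O(\varepsilon)$. For small $\varepsilon$ we therefore have $u+w\in\Lambda_\varepsilon$.

Fix such an $\varepsilon\le\varepsilon_0$ and put $I^*=I\cup T$. The face of $\Lambda_\varepsilon$ supported in $I^*$ is nonempty, so $I^*$ contains a feasible basis. Also
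\[
|I^*|\le(\rank A_I+r)+(\ell-\rank A_I)=\ell+r .
\]
If $\tilde u\in\Lambda$ is supported in $I^*$, then $A_T\tilde u_T=A_I(u_I-\tilde u_I)$, which forces $\tilde u_T=0$. Thus $I$ is the union of the supports of all such $\tilde u$. It can be computed from $I^*$ by linear programming, so it suffices to encode $I^*$.

(iii) \emph{Encoding.} Put $c=c(\varepsilon_0)>0$. Let $\beta$ be the basis of a vertex that minimizes $c^Tu$ over the face of $\Lambda_{\varepsilon_0}$ supported in $I^*$. Let $U_+$ and $U_-$ be the nonbasic indices with positive and negative reduced cost. Optimality and nondegeneracy give $I^*\setminus\beta\subseteq U_+$. Put $k=|U_+|$ and $j=|I^*\setminus\beta|\le\min\{k,r\}$. Let $U'$ be a smaller one of $U_+$ and $U_-$, so that $|U'|=\min\{k,p-\ell-k\}$.

Let $\beta\subseteq R\subseteq[p]\setminus U'$. On the face of $\Lambda_{\varepsilon_0}$ supported in $R$, the vertex with basis $\beta$ is the unique minimizer of $c^Tu$ if $U'=U_-$, and the unique maximizer if $U'=U_+$. Our string consists of
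\begin{itemize}
\item one bit that says whether to minimize or maximize;
\item the string of Lemma~\ref{lem:sep} for the pair $(\beta,U')$;
\item the number $j$ and the lexicographic rank of $I^*\setminus\beta$ among the $j$-subsets of $U_+$.
\end{itemize}
Its length is at most $\log\binom{\ell+|U'|}{\ell}+\log\binom kj+O(\omega_p)$. The decoder computes $R$, then $\beta$ by linear programming, and then $U_+$, $I^*$ and $I$. If any step fails, it returns $\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Pad the strings of Lemma~\ref{lem:faces} to a common length $N$, and convert the decoder into a circuit $\Gamma$. By Lemma~\ref{lem:circuit}, it suffices to show that every $(x,y)$ that has a multiplier has one whose support $I=\supp u$ satisfies $|I|-\rank A_I\le r$.

Choose a multiplier $(u,v)$ with minimal $I$, and suppose that $\dim\ker A_I>r$. For each $\dot u\in\ker A$ supported in $I$, choose $\dot v$, depending linearly on $\dot u$, with $\bar B^T\dot u+\bar D^T\dot v=0$. The $r$ equations
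\[
\sum_i\dot u_i\nabla_{y'}g_i(x,y)+\sum_i\dot v_i\nabla_{y'}h_i(x,y)=0
\]
then have a solution with $\dot u\ne0$. Move $(u,v)$ along $(\dot u,\dot v)$ or its negative until a component of $u_I$ first becomes zero. This gives a multiplier with smaller support, a contradiction.
\end{proof}

\section{Comparison between the new reformulation and MPEC}

For $a,b\ge0$, let $\ent(a,b)=(a+b)\log(a+b)-a\log a-b\log b$, with $0\log0=0$. For $0\le\alpha<1$ and $\rho>0$, define
\[
\kappa(\alpha,\rho):=\max\Big\{\ent\big(\alpha,\min\{k,1-\alpha-k\}\big)+\ent(j,k-j):\ 0\le k\le1-\alpha,\ \ 0\le j\le\min\{k,\rho\}\Big\},
\]
where $k$ and $j$ are real. This number is positive. When $\alpha p$ and $\rho p$ are integers, Stirling's formula and rounding of $kp$ and $jp$ give
\begin{equation}\label{eq:stirling}
\log\Phi(p,\alpha p,\rho p)=\kappa(\alpha,\rho)\,p+O(\log p).
\end{equation}

\begin{lemma}\label{lem:cyclic}
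For $0\le\ell\le p-2$ and $r\ge1$, there is a follower of type {\rm(R)} and of the form \eqref{eq:split}, with these values of $p,\ell,r$, such that $K\ge\Phi(p,\ell,r)/p$.
\end{lemma}

\begin{proof}
Suppose first that $\ell\ge1$. The polar of a rational cyclic polytope of dimension $p-\ell$ with $p$ vertices is a simple polytope with $p$ facets. Its number of $j$-dimensional faces is
\[
\sum_{k=0}^{p-\ell}\binom kj\binom{\ell-1+\bar k}{\bar k},\qquad\bar k:=\min\{k,p-\ell-k\};
\]
see \cite{McMullen} and \cite[Chapter 8]{Ziegler}. Since $\binom{\ell-1+\bar k}{\bar k}\ge\binom{\ell+\bar k}{\ell}/p$, it has at least $\Phi(p,\ell,r)/p$ faces of dimension at most $r$. In slack variables it is $\Lambda=\{u\ge0:Au=a\}$, where $A\in\mathbb Q^{\ell\times p}$ has rank $\ell$. If $\ell=0$, take $\Lambda=\R^p_+$, which has $\sum_{j\le r}\binom pj\ge\Phi(p,0,r)$ such faces.

In both cases, the support $I$ of a $j$-dimensional face has $|I|=\ell+j$ and $\rank A_I=\ell$. For a generic $B'\in\mathbb Q^{p\times r}$, the rows of $[\,B'\ \ A^T\,]$ indexed by $I$ are therefore linearly independent whenever $j\le r$. All these sets $I$ are essential for the follower
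\[
\min_y\ \tfrac12\|y'\|^2-a^Ty''\quad\text{s.t.}\quad B'y'+A^Ty''\le\xi .\qedhere
\]
\end{proof}

Let BP$(\alpha,\rho)$ be the class of bilevel programs with rational data in which $X$ is a polyhedron, $F$ is convex quadratic, $f$ is quadratic and convex in $y$, $g$ and $h$ are affine, and a splitting \eqref{eq:split} with $\ell=\alpha p$ and $r=\rho p$ is given. The lower level need not be separable, and neither (R) nor (P) is required. As before, we ask for a feasible point with $F\le0$.

\begin{theorem}\label{thm:worst}
Let $0\le\alpha<1$ and $\rho>0$ be rational, and put $\kappa=\kappa(\alpha,\rho)$.
\begin{itemize}
\item[\rm(i)] In the worst case over $\mathrm{BP}(\alpha,\rho)$, the least number of switches in a convex representation of $G$ is $(\kappa+o(1))p$. A representation within this bound can be constructed in polynomial time.
\item[\rm(ii)] $\mathrm{BP}(\alpha,\rho)$ can be solved in time $O^*(2^{(\kappa+o(1))p})$. It can be solved in time $O^*(2^{(\kappa-\eta)p})$ for some $\eta>0$ if and only if {\rm(CS)} holds.
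\item[\rm(iii)] We have $\kappa\le1$, with equality if and only if $\alpha\le1/3$ and $\alpha+\rho\ge1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) In this class the KKT conditions characterize $S(x)$, and the constraints of MPEC$(\Gamma)$ are linear apart from the switches. The upper bound follows from Theorem~\ref{thm:compress} and \eqref{eq:stirling}. The lower bound follows from Lemma~\ref{lem:cyclic}, Theorem~\ref{thm:count} and \eqref{eq:stirling}.

(ii) For each $z\in\{0,1\}^N$, imposing $w^{\rm in}=\tau z$ turns MPEC$(\Gamma)$ into a convex quadratic program. Solving all of them gives the first claim. As in Theorem~\ref{thm:main}, the test for a single $z$ is computed by a circuit of polynomial size with $N\le(\kappa+o(1))p$ inputs. So (CS) lowers the exponent.

Conversely, suppose that the exponent $\kappa-\eta$ is attained, where $0<\eta<\kappa$. By Lemma~\ref{lem:cyclic} and \eqref{eq:stirling}, for a suitable large $p_0$ there is a follower $\cQ$ with parameters $(p_0,\alpha p_0,\rho p_0)$ and $\log K\ge(\kappa-\eta/2)p_0$. Every instance of BP$(\cQ)$ belongs to BP$(\alpha,\rho)$, with $p=Mp_0$. It can thus be solved in time $O^*(K^{M(\kappa-\eta)/(\kappa-\eta/2)})$, and Theorem~\ref{thm:main} gives (CS).

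(iii) We have $\ent(a,b)\le a+b$, with equality if and only if $a=b$. With $\bar k=\min\{k,1-\alpha-k\}$, it follows that
\[
\ent(\alpha,\bar k)+\ent(j,k-j)\le\alpha+\bar k+k\le1 .
\]
Equality holds throughout if and only if $\bar k=\alpha=1-\alpha-k$ and $j=k/2$. This means that $k=1-2\alpha\ge\alpha$ and $j=1/2-\alpha$. These values are allowed exactly when $\alpha\le1/3$ and $1/2-\alpha\le\rho$.
\end{proof}

\begin{remark}
The region in (iii) requires $\rho\ge1/6$, with equality only at $\alpha=1/3$. Hence, for $\rho<1/6$, a constant fraction of the complementarity constraints can be saved whatever the value of $\alpha$.

For $\alpha=0$ and $\rho\le1/2$, we get $\kappa=\ent(\rho,1-\rho)$, and the followers in Lemma~\ref{lem:cyclic} are strictly convex. So, for strictly convex quadratic followers with $m=\rho p$ variables, enumerating all active sets of size at most $m$ has the optimal exponent under SETH.
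\end{remark}

\section{Conclusions}

For a convex quadratic follower of type (R) or (P), one integer $K$, read off from the Wolfe dual, determines the least number of switches in a convex representation. Under SETH it also determines the optimal base of the running time for many copies of that follower and a convex quadratic leader, and a sufficiently small constant relaxation of the duality gap does not allow any given smaller base. For general lower-level programs whose solutions are characterized by the KKT conditions, the same polyhedron gives a reformulation of polynomial size. Its number of complementarity constraints is asymptotically optimal in the worst case.

These results concern global solutions. We make no claim about constraint qualifications, local minimizers or the numerical performance of MPEC$(\Gamma)$, whose circuit is large. It remains open to determine the optimal base for an individual quadratic follower that is of neither type, for instance when the leader controls only some of the right-hand sides.

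\end{document}
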